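# Learning from your own latents when rules overlap: An exact threshold for depth-independent sample complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from one's own latents recovers the Random Hierarchy Model from $\widetilde O(vm^3)$ sentences, with only logarithmic dependence on the depth $L$. Here $v$ is the vocabulary size and $m$ the number of production rules per symbol. This guarantee concerns grammars in which no two symbols share a rule, so that every latent is a function of the tokens. How far does it extend when rules are drawn independently and may overlap? We answer this for fixed branching factor $s$ and fixed rule density $f=m/v^{s-1}$, as $v\to\infty$ with $\log L\le v^{o(1)}$. There is a threshold at

$$f_c=\frac{(s-1)^{s-1}}{s^s},$$

which is $1/4$ for binary trees. For $f<f_c$, a polynomial-time algorithm that predicts soft latents recovers all non-root rules from $\widetilde O(vm^3)$ sentences. For $f>f_c$ and $L\gg\log\log v$, every learner needs $m^{(s+1-o(1))L}$ sentences for the same task, whatever its objective or running time. This exponent is attained by a method that uses only token correlations of order at most $s+1$.

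## 1 Introduction

Methods such as data2vec and JEPA train a network to predict its own representations. Korchinski, Favero and Wyart [1] gave a quantitative account of why this saves data. On the Random Hierarchy Model (RHM) [2], token-level objectives are predicted, and observed, to need about $vm^{L+1}$ sentences [3]. The Iterative Latent Clustering (ILC) algorithm of [1] needs only $\widetilde O(vm^3)$, under balance, separation and clustering-stability assumptions.

ILC learns one level, decodes it exactly, and then treats the decoded symbols as new tokens. Exact decoding is possible because the RHM forbids two symbols from sharing a rule. This restriction is listed among the limitations of [1], and natural language does not obey it. Without it, each level passes some uncertainty to the next. Either this uncertainty stays bounded and the gain from latents is robust, or it accumulates and the gain disappears.

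We remove the restriction by drawing all rules independently, and change nothing else. For fixed $s$ and $f$, large $v$, and depths up to $\exp(v^{c})$, we establish three results:

1. **An exact threshold for ambiguity** (Section 3). The large-vocabulary recursion for the number of parses has bounded mean if $f\le f_c$. If $f>f_c$, the typical number of parses grows doubly exponentially with depth.
2. **Depth-independent learning below the threshold** (Section 4). For every $f<f_c$, all non-root rules are recovered in polynomial time from $\widetilde O(vm^3)$ sentences. No balance or separation assumption is needed.
3. **The optimal exponent above the threshold** (Section 5). For every $f>f_c$, the sample complexity over all learners is $m^{(s+1+o(1))L}$, provided $L\gg\log\log v$ and $\log L\le v^{o(1)}$.

*With independent rules, the guarantee of [1] therefore extends to every density below $f_c$, and no algorithm can extend it to a density above $f_c$.*

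**Related work.** The closest result is Theorem 1 of [1], whose tuple–cousin statistic and level-by-level induction we retain. Ren et al. [4] prove a supervised guarantee for the unambiguous RHM. Parley et al. [5] introduce ambiguity through varying tree shapes and describe a crossover in global ambiguity, using average parse counts and numerics. Sclocchi et al. [6] give a mean-field analysis of inference from noisy tokens when the rules are known. These works do not determine a sample-complexity threshold over all learners.

The principle that learning a deep tree is governed by the reconstruction of its hidden states comes from phylogenetics [7, 8]. Our decay estimate follows the strategy of robust non-reconstruction [9], and our linear features are in the spirit of [10]. We also borrow anchors from topic and grammar learning [11, 12], and Bhattacharyya recursions from coding theory [13]. On a logarithmic scale, our parse recursion resembles the Derrida–Retaux model [14] and parking on trees [15]. We use no result about those two models.

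## 2 Preliminaries

**The RHM with independent rules.** The tree is $s$-ary and has depth $L\ge2$. Each level has vocabulary $[v]$, and level $0$ is visible. For each $\ell<L$, every level-$(\ell+1)$ symbol $a$ receives $m$ rules $\nu^{a,1},\dots,\nu^{a,m}$. All rules are independent and uniform in $[v]^s$. We record them in a *table* and its column sums,

$$R_\ell(a,\nu)=\#\{j:\nu^{a,j}=\nu\},\qquad n_\ell(\nu)=\sum_aR_\ell(a,\nu).$$

A sentence is generated from a uniform root by expanding each symbol with one of its $m$ rules, chosen uniformly. We write $h^{(\ell)}_i$ for the $i$-th symbol at level $\ell$. For $f\le1$, conditioning on $n_\ell\le1$ gives the usual RHM. A tuple with $n_\ell(\nu)=1$ is an *anchor* of its parent.

**The learning task.** A learner knows $s,v,m,L$ and sees $P$ independent sentences. It *recovers the grammar* if it outputs $R_0,\dots,R_{L-2}$, up to a relabeling of each latent level. As in [1], the root table is excluded. We do not ask for the latents of individual sentences, which the tokens no longer determine.

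**Latents given tokens.** Let $W_\ell(x\mid a)$ be the law of the block of $s^\ell$ tokens below a level-$\ell$ symbol $a$. It depends only on $R_0,\dots,R_{\ell-1}$. Under a uniform prior on $a$, the block has law $Q_\ell$ and the posterior is $p_\ell(x)$, where

$$Q_\ell(x)=\frac1v\sum_aW_\ell(x\mid a),\qquad p_\ell(x)_a=\frac{W_\ell(x\mid a)}{vQ_\ell(x)}.$$

We write $e_a$ for a one-hot vector, $u=(1/v,\dots,1/v)$, and $\|\cdot\|$ for the Euclidean norm.

**Standing assumptions.** We fix $s\ge2$ and $f>0$, and let $v\to\infty$ with $m=fv^{s-1}$ an integer. We set

$$\lambda=\log(vL)\quad\text{and assume}\quad\lambda\le v^{c_0},$$

where $c_0=c_0(s,f)>0$ is sufficiently small. Constants $c,C>0$ depend only on $s$ and $f$ and may change from line to line.

## 3 Counting parses

Suppose the $s$ children of a node have $N^{(1)},\dots,N^{(s)}$ parses. When $v$ is large, each of the $\prod_iN^{(i)}$ combinations matches approximately $\mathrm{Poi}(f)$ rules by chance. The rule that was actually used adds one more parse. This suggests the recursion

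$$N_0=1,\qquad N_{k+1}=1+\mathrm{Poi}\Big(f\prod_{i=1}^sN_k^{(i)}\Big),\tag{1}$$

where the $N_k^{(i)}$ are independent copies of $N_k$. Lemma 11 connects (1) rigorously to finite grammars.

**Theorem 1 (Threshold for ambiguity).** *If $f\le f_c$, then $\mathbb EN_k\le s/(s-1)$ for all $k$. If $f>f_c$, then $\mathbb E[1/N_k]\le C\exp(-cs^k)$.*

The mean follows the map $\alpha\mapsto1+f\alpha^s$, which loses its fixed points at $f_c$. This does not by itself locate the transition, since a divergent mean could come from very rare sentences. We exclude that possibility by bounding the second moment at $f_c$. The bound reduces to the inequality $(s+2)^{s-1}\le s^s$, which holds for all $s\ge2$ and is an equality at $s=2$. The proof is in Appendix A.

## 4 Recovering an ambiguous hierarchy

Overlapping rules create two difficulties for ILC. Latents cannot be decoded exactly, and the context vector of a tuple mixes the contributions of all its parents.

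**Unbiased features.** We replace decoded labels by a map $F_\ell$ from token blocks to $\mathbb R^v$ satisfying

$$\mathbb E[F_\ell(x)\mid a]=e_a\quad\text{for every }a.\tag{2}$$

We use two such maps, both computed from the tables below level $\ell$.

- The *posterior feature* is $F_\ell=K_\ell^{-1}p_\ell$, where $K_\ell(a,b)=\mathbb E[p_\ell(x)_b\mid a]$ is a symmetric confusion matrix.
- The *linear feature*, constructed in Lemma 10, is a linear function of the one-hot tokens.

**Iterative Latent Unmixing (ILU).** For $\ell=0,\dots,L-2$:

1. Build $F_\ell$ from the tables recovered so far.
2. Let $x_1,\dots,x_{s+1}$ be the first $s+1$ blocks of $s^\ell$ tokens in a sentence, and set $\xi_\nu=\prod_{i\le s}F_\ell(x_i)_{\nu_i}$. Average $\xi_\nu$ and $\xi_\nu F_\ell(x_{s+1})$ over the data to obtain $\widehat q(\nu)$ and $\widehat J_\nu$.
3. Set $\widehat n(\nu)=\mathrm{round}(vm\,\widehat q(\nu))$ and $\widehat A=\frac1{vm}\sum_\nu\widehat n(\nu)e_{\nu_1}$. Form the context vectors $\widehat\phi_\nu=\widehat J_\nu-\widehat q(\nu)\widehat A$.
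4. For each tuple $\mu$ with $\widehat n(\mu)=1$, form the row $\nu\mapsto\mathrm{round}\big(\langle\widehat\phi_\nu,\widehat\phi_\mu\rangle/\|\widehat\phi_\mu\|^2\big)$. Output the distinct rows as $\widehat R_\ell$.

The last step works because different parents contribute almost orthogonal vectors, and each anchor isolates one of them.

**Theorem 2 (Recovery of the non-root rules).** *Under the standing assumptions, ILU recovers the grammar with probability $1-o(1)$ in each of the following cases.*

*(a) $f<f_c$, posterior features are used, and $P\ge Cvm^3\lambda^6$. The running time is polynomial in $v$, $P$ and the sentence length $s^L$.*

*(b) $f>0$ is arbitrary, linear features are used, and $P\ge(Cm)^{(s+1)(L+C)}$.*

The probability is over the grammar, the data and the simulations used to compute $K_\ell$. In case (b), ILU accesses the data only through empirical token moments of order at most $s+1$. The proof is in Appendix C.

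## 5 A lower bound for every learner

**Theorem 3 (No depth-independent learning above $f_c$).** *Under the standing assumptions, let $f>f_c$ and $L_0=\log_s\log v+C$. Consider any learner, even one that is given every table except $R_{L-2}$.*

*(a) If $P\le(m/\lambda^C)^{(s+1)(L-L_0)}$, it recovers $R_{L-2}$ up to relabeling with probability $o(1)$.*

*(b) Suppose $P\le(m/\lambda^C)^{s(L-L_0)}$ and the learner outputs $m$ rules per symbol. Then, with probability $1-o(1)$, its output contains at most a fraction $C/\log v$ of the rules of $R_{L-2}$ under every relabeling.*

Let $P^*$ be the least $P$ at which some learner recovers the grammar with probability at least $1/2$. For $L\gg\log\log v$ and $\log L\le v^{o(1)}$, Theorems 2 and 3 give

$$P^*=\widetilde O(vm^3)\quad\text{if }f<f_c,\qquad P^*=m^{(s+1+o(1))L}\quad\text{if }f>f_c.$$

**Origin of the exponent.** Above $f_c$, posteriors spread over polynomially many symbols within about $\log_s\log v$ levels. From then on, their squared distance from uniform shrinks by a factor of nearly $m$ per level. Measuring a joint statistic of $j$ high-level symbols therefore costs about $m^{jL}$ sentences. Statistics of $s$ symbols cannot determine the parents of heavily shared tuples, whereas a tuple together with one cousin can. Appendix D gives the proof.

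## 6 Conclusion

For independently drawn rules, the density $f_c$ separates depth-independent learning from exponential sample complexity. Below it, exact decoding is unnecessary and soft latents retain the rate of [1]. Above it, token moments already achieve the optimal exponent.

**Practical implications.** The data2vec experiments of [1] use $s=2$ and $v=16$, where $f_c$ corresponds to $m=4$. Repeating them with independent rules and increasing depth would test whether the transition is visible at small vocabularies.

**Limitations.** Our results are asymptotic in $v$, assume a known fixed tree, and do not settle learning at $f=f_c$. We do not claim that $vm^3$ is optimal below the threshold, and we do not analyze gradient descent. The lower bound concerns rule recovery rather than prediction loss. It holds because different high-level rules can generate almost the same distribution of sentences.

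## A Proof of the ambiguity threshold

The mean $\alpha_k=\mathbb EN_k$ satisfies $\alpha_{k+1}=1+f\alpha_k^s$. The maximum of $(\alpha-1)/\alpha^s$ over $\alpha\ge1$ is $f_c$, and it is attained only at $\alpha_c=s/(s-1)$. Hence $\alpha_k\le\alpha_c$ when $f\le f_c$, which is the first claim of Theorem 1. Moreover, $\alpha_k\uparrow\alpha_c$ when $f=f_c$.

Recursion (1) is monotone, so $N_k$ increases stochastically in both $k$ and $f$. As $k\to\infty$, it converges in law on $\mathbb N\cup\{\infty\}$ to a fixed point $N$ of (1). We write $N_c$ for the limit at $f=f_c$.

**Lemma 4 (Critical moments).** *The function $g(\rho)=sf_c^\rho(\mathbb EN_c^\rho)^{s-1}$ satisfies $g\ge1$ on $[0,1]$.*

*Proof.* Monotone convergence gives $\mathbb EN_c=\alpha_c$, so $g(1)=1$. At $f=f_c$, the second moment $\beta_k=\mathbb EN_k^2$ satisfies

$$\beta_{k+1}=1+3f_c\alpha_k^s+f_c^2\beta_k^s\le\frac{s+2}{s-1}+f_c^2\beta_k^s.$$

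Define $\beta\ge1$ by $sf_c^2\beta^{s-1}=1$. Then

$$\beta-f_c^2\beta^s=\frac{s-1}s\,\beta=\frac{s^{s/(s-1)}}{s-1}\ge\frac{s+2}{s-1}.$$

The last step is the inequality $(s+2)^{s-1}\le s^s$. For $s=2,\dots,7$ it reads $4\le4$, $25\le27$, $216\le256$, $2401\le3125$, $32768\le46656$ and $531441\le823543$. For $s\ge8$ it follows from $(1+2/s)^{s-1}<e^2<s$.

By induction, $\beta_k\le\beta$ for all $k$, so $g(2)\le1$. Since $\log g$ is convex, vanishes at $1$ and is nonpositive at $2$, it is nonnegative on $[0,1]$. ∎

**Proof of Theorem 1.** Let $f>f_c$. The fixed-point equation gives $\mathbb P[N<\infty]=\mathbb P[N<\infty]^s$, so this probability is $0$ or $1$. Suppose it is $1$. The equation $\mathbb EN=1+f(\mathbb EN)^s$ has no finite solution, so $\mathbb EN=\infty$.

Fix $f'\in(f_c,f)$, and let $\Xi$ be $f'$ times a product of $s-1$ independent copies of $N$. For $\rho\ge1$ we have $\mathbb E\Xi^\rho=\infty$. For $\rho\in[0,1]$, the bound $N\ge1$, stochastic domination of $N_c$ by $N$, and Lemma 4 give

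$$s\,\mathbb E\Xi^\rho\ge\max\{sf'^\rho,\ (f'/f_c)^\rho\}.$$

The right side is continuous and exceeds $1$ on $[0,1]$. Therefore $\inf_{\rho\ge0}s\,\mathbb E\Xi^\rho>1$.

The Cramér–Chernoff theorem [16] states that, for i.i.d. copies $\Xi_j$ of any finite positive variable,

$$\mathbb P[\Xi_1\cdots\Xi_d\ge1]^{1/d}\longrightarrow\inf_{\rho\ge0}\mathbb E\Xi^\rho\qquad(d\to\infty).$$

We can thus fix $d$ with $s^d\,\mathbb P[\Xi_1\cdots\Xi_d\ge1]\ge3$.

We now argue as for branching random walks [17]. Run (1) on a tree of depth $d$ whose leaves are independent copies of $N$, so that every node has the law of $N$. Let $\varepsilon_M=\mathbb P[N\ge M]$. This is positive and tends to zero as $M\to\infty$.

Set one leaf equal to $M$. The siblings along its path to the root remain independent copies of $N$. By the law of large numbers for Poisson variables, the root value divided by $M$ converges in law to $(f/f')^d\,\Xi_1\cdots\Xi_d$. For large $M$, the root is therefore at least $M$ with probability at least $2s^{-d}$. By monotonicity, the same holds when the leaf is conditioned to be at least $M$.

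Apply Bonferroni's inequality to the $s^d$ events that a given leaf and the root are both at least $M$. This gives

$$\varepsilon_M\ge2\varepsilon_M-s^{2d}\varepsilon_M^2,$$

which contradicts $0<\varepsilon_M\to0$. Hence $N=\infty$ almost surely, and $\mathbb E[1/N_k]\to0$.

Finally, $\mathbb E[1/(1+\mathrm{Poi}(t))]\le1/t$. Thus $\gamma_k=f^{-1/(s-1)}\mathbb E[1/N_k]$ satisfies $\gamma_{k+1}\le\gamma_k^s$. Some $\gamma_k$ is below $1$, and the claimed decay follows. ∎

## B Properties of random tables

An event holds *with overwhelming probability* (w.o.p.) if its failure probability can be made smaller than any fixed power of $1/(vL)$, by adjusting constants and taking $v$ large. We intersect at most $Lv^{O(1)}$ such events. We often use that $m\ge fv$.

**Lemma 5.** *The following hold w.o.p. for every table $R=R_\ell$.*

*(i) Every axis-parallel line of the $(s+1)$-dimensional array $R$ has sum at most $C\lambda$. In particular, $n(\nu)\le C\lambda$.*

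*(ii) For every position $i$ and symbol $b$, the number of rules with $\nu_i=b$ is $m(1\pm v^{-1/3})$.*

*(iii) The law $\pi_\ell$ of $h_1^{(\ell)}$ satisfies $v\pi_\ell(a)=1\pm v^{-1/3}$ for all $a$.*

*(iv) Every parent has an anchor.*

*(v) The centered array $\bar R=R-f/v$ satisfies $|\langle\bar R,y_0\otimes\dots\otimes y_s\rangle|\le\Gamma\prod_i\|y_i\|$ for all vectors $y_i$, where $\Gamma=C\lambda^{s+2}$.*

*Proof.* The counts in (i) and (ii) are binomial with means $f$ and $m$, so Bernstein's inequality applies.

For (iii), descend from the uniform root. The table $R_\ell$ is independent of $\pi_{\ell+1}$. Given that $\pi_{\ell+1}\le2u$, the quantity $v\pi_\ell(a)$ is a sum of independent terms in $[0,2/m]$ with total mean $1$. Bernstein's inequality applies again.

For (iv), fix a parent $a$. By McDiarmid's inequality, the other parents' rules miss at least $e^{-f}v^s/2$ tuples w.o.p. Given those rules, the number of anchors of $a$ has mean at least $cm$. Changing one rule of $a$ changes it by at most $2$, so it vanishes with probability at most $e^{-cm}$.

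For (v), we use a discrepancy argument in the style of [18]. Consider a box $I=I_0\times\dots\times I_s$ of volume $V$ and longest side $M$. Its count $R(I)$ is binomial with mean $fV/v$. There are at most $v^{(s+1)M}$ boxes with longest side $M$. Hence, w.o.p., all boxes satisfy

$$|\bar R(I)|\le C\big(\sqrt{VM\lambda/v}+M\lambda\big).$$

If $M\le\sqrt V$, this is at most $C\lambda\sqrt V$. Otherwise, cover the box by $V/M<\sqrt V$ lines and use (i) to get the same bound.

A nonnegative vector $y$ of norm at most $1$ equals $\int_0^1\mathbf 1_{\{y>t\}}\,dt$, and

$$\int_0^1|\{y>t\}|^{1/2}\,dt\le\int_0^1\min(\sqrt v,1/t)\,dt\le C\lambda.$$

Split each $y_i$ into its positive and negative parts and integrate the bound for boxes. ∎

**Lemma 6 (Random sums).** *Let $X_1,\dots,X_k$, with $k\le Cm$, be independent centered random vectors, each taking at most $v^s$ values. Suppose $\|X_t\|\le C$ and $\mathbb E\langle X_t,y\rangle^2\le\Lambda^2\|y\|^2/v$ for all $y$, where $\Lambda\ge1$. Then, w.o.p.,*

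$$\Big|\,\Big\|\sum_tX_t\Big\|^2-\sum_t\mathbb E\|X_t\|^2\Big|\le C\Lambda\lambda^{3/2}\,\frac m{\sqrt v}.$$

*Proof.* Write $S_t=X_1+\dots+X_t$, so that

$$\|S_k\|^2=\sum_t\|X_t\|^2+2\sum_t\langle S_{t-1},X_t\rangle.$$

By Hoeffding's inequality, the first sum is within $C\sqrt{m\lambda}$ of its mean w.o.p. The second sum is a martingale. By Bernstein's inequality, w.o.p. $|\langle S_{t-1},y\rangle|\le C\Lambda\lambda\sqrt{m/v}$ for every $t$ and every possible value $y$ of $X_t$. Stop the martingale when this predictable bound first fails, and apply Azuma's inequality. ∎

## C Proof of the recovery guarantee

Fix $\ell\le L-2$ and write $R=R_\ell$, $n=n_\ell$. Let $T=(h^{(\ell)}_1,\dots,h^{(\ell)}_s)$, and let $Z=h^{(\ell)}_{s+1}$ be its cousin. Let $A_b\in\mathbb R^v$ be the law of the first child of $b$ under $R$. Define

$$\bar A=\frac1v\sum_bA_b=\frac1{vm}\sum_\nu n(\nu)e_{\nu_1},\qquad\Delta=\frac1{vm^2},$$

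$$q(\nu)=\mathbb P[T=\nu],\qquad J_\nu=\mathbb E[\mathbf 1_{\{T=\nu\}}e_Z],\qquad\phi_\nu=J_\nu-q(\nu)\bar A.$$

### C.1 Unmixing one level

**Lemma 7 (Parents have almost orthogonal contexts).** *There are vectors $\Phi_a$ such that $\phi_\nu=\sum_aR(a,\nu)\Phi_a$ and, w.o.p.,*

$$\|\Phi_a\|=(1+o(1))\Delta,\qquad|\langle\Phi_a,\Phi_{a'}\rangle|\le v^{-1/3}\Delta^2\quad(a\ne a').$$

*Proof.* Index the $vm$ rules of $R_{\ell+1}$ by $t$. Let $U_t,V_t$ be the first two entries of rule $t$, and let $w_t$ be $v\pi_{\ell+2}$ evaluated at its parent. The grandparent of $T$ and $Z$ uses rule $t$ with probability $w_t/(vm)$. Setting $y_b=\sqrt m\,(A_b-\bar A)$, the decomposition therefore holds with

$$\Phi_a=\frac\Delta{\sqrt m}\,\psi_a,\qquad\psi_a=\sum_{t:\,U_t=a}w_t\,y_{V_t}.$$

The matrix with rows $m(A_b-u)$ is $\bar R$ summed over its last $s-1$ indices. By Lemma 5(v), its operator norm is at most $C\Gamma\sqrt m$. It follows that $\sqrt m\,\|\bar A-u\|\le C\Gamma/\sqrt v$, and that the matrix with rows $y_b$ has operator norm at most $C\Gamma$. Lemma 6, applied to $m(A_b-u)=\sum_j(e_{\nu_1^{b,j}}-u)$, then gives $\|y_b\|=1+o(1)$.

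Condition on $R_\ell$, on $\pi_{\ell+2}$ and on all the $U_t$. The $V_t$ remain independent and uniform, and $\sum_by_b=0$. By Lemma 5, each $\psi_a$ has $(1+o(1))m$ terms, and $w_t=1+o(1)$. Apply Lemma 6 with $\Lambda=C\Gamma$ to $\psi_a$, $\psi_{a'}$ and $\psi_a+\psi_{a'}$. This gives $\|\psi_a\|^2=(1+o(1))m$. By polarization, it also gives $|\langle\psi_a,\psi_{a'}\rangle|\le\lambda^Cm/\sqrt v\le v^{-1/3}m$. ∎

**Lemma 8 (Exact rounding).** *On the events of Lemmas 5 and 7, steps 3 and 4 of ILU return the rows of $R$, provided*

$$|\widehat q(\nu)-q(\nu)|+\|\widehat J_\nu-J_\nu\|\le\Delta/\lambda^2\quad\text{for all }\nu.\tag{3}$$

*Proof.* We have

$$vm\,q(\nu)=\sum_aR(a,\nu)\,v\pi_{\ell+1}(a)=n(\nu)\pm C\lambda v^{-1/3}.$$

Hence $\widehat n=n$, $\widehat A=\bar A$ and $\|\widehat\phi_\nu-\phi_\nu\|\le\Delta/\lambda^2$. If $\mu$ is an anchor of $a$, then $\phi_\mu=\Phi_a$, and Lemma 7 gives

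$$\frac{\langle\phi_\nu,\phi_\mu\rangle}{\|\phi_\mu\|^2}=R(a,\nu)\pm C\lambda v^{-1/3}.$$

Since $\|\phi_\nu\|\le C\lambda\Delta$, using the estimated vectors changes this ratio by $O(1/\lambda)$. Rounding is therefore exact. Every parent has an anchor, so all $v$ rows appear and they are distinct. ∎

### C.2 The two features

**Lemma 9 (Posterior features).** *If $f<f_c$, then w.o.p. every $K_\ell$ is symmetric and stochastic, with smallest eigenvalue at least $c$.*

*Proof.* Since $f<f_c$, we can choose $r\in(1,\alpha_c)$ with $1+fr^s<r$. In particular, $r<2$. Define the Bhattacharyya matrix

$$B_\ell(a,b)=\sum_x\sqrt{W_\ell(x\mid a)W_\ell(x\mid b)}.$$

It is symmetric and has unit diagonal. We show by induction that its row sums are at most $r$, starting from $B_0=I$.

Fix $a$, and condition on the lower tables and on the rules of $a$ in $R_\ell$. Subadditivity of the square root gives

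$$\sum_{b\ne a}B_{\ell+1}(a,b)\le\sum_{b\ne a}\sum_{j=1}^m\varphi(\nu^{b,j}),\qquad\varphi(\nu)=\frac1m\sum_\mu R_\ell(a,\mu)\prod_{i=1}^sB_\ell(\mu_i,\nu_i).$$

The induction hypothesis gives $\sum_\nu\varphi(\nu)\le r^s$. Since $\max_\mu R_\ell(a,\mu)\le C\lambda$ w.o.p., it also gives $\max\varphi\le C\lambda/m$. The terms $\varphi(\nu^{b,j})$ are independent, and their total mean is at most $vm\,r^s/v^s=fr^s$. By Bernstein's inequality, their sum is at most $fr^s+o(1)<r-1$ w.o.p. This completes the induction.

Now

$$K_\ell(a,b)=\sum_x\frac{W_\ell(x\mid a)W_\ell(x\mid b)}{\sum_{a'}W_\ell(x\mid a')}$$

is symmetric and stochastic. For $a\ne b$, the denominator is at least $2\sqrt{W_\ell(x\mid a)W_\ell(x\mid b)}$, so $K_\ell(a,b)\le B_\ell(a,b)/2$. Each row therefore has off-diagonal mass at most $(r-1)/2$. By Gershgorin's theorem, all eigenvalues are at least $2-r$. ∎

**Lemma 10 (Linear features).** *Let $f>0$. With probability $1-o(1)$, there are features $F_\ell$, $\ell\le L-2$, that are linear in the one-hot tokens, satisfy (2), and obey*

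$$\max_a\mathbb E[\|F_\ell\|^2\mid a]\le v^2L(8sm)^\ell.$$

*The feature $F_\ell$ is determined by $R_0,\dots,R_{\ell-1}$, and its construction commutes with relabeling.*

*Proof.* Let $H\subset\mathbb R^v$ be the space of zero-sum vectors. For the table $R_\ell$, define

$$r_a=\frac1{\sqrt m}\sum_{j=1}^m\big(e_{\nu_i^{a,j}}-u\big)_{i=1}^s\ \in H^s.$$

The summands are independent, with covariance $I/v$ on $H^s$. Condition on the other $v-1$ vectors $r_{a'}$. Their orthogonal complement in $H^s$ has dimension at least $v-1$. Lemma 6, applied to the projected summands, shows that the projection of $r_a$ onto this complement has squared norm at least $1/2$ w.o.p.

Divide this projection by its squared norm to obtain $b_a=(b_{a,i})_{i\le s}\in H^s$. Then $\langle b_a,r_{a'}\rangle=\mathbf 1_{\{a=a'\}}$ and $\|b_a\|^2\le2$. Set

$$F_0(x)=e_x,\qquad F_{\ell+1}(x_1,\dots,x_s)_a=\sqrt m\sum_{i=1}^s\langle b_{a,i},F_\ell(x_i)\rangle.$$

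Linearity and (2) follow by induction.

Let $G_\ell=\mathbb E_{Q_\ell}[F_\ell F_\ell^\top]$. By Lemma 5(ii), each block $x_i$ has law at most $2Q_\ell$ under $Q_{\ell+1}$. Hence

$$\operatorname{tr}G_{\ell+1}\le2sm\sum_{a,i}b_{a,i}^\top G_\ell\,b_{a,i}.$$

The table $R_\ell$ is independent of $G_\ell$. Its law, and the two good events just used, are invariant under permuting the child symbols. For $b\in H$, the average of $b^\top G_\ell b$ over permutations of the coordinates of $b$ is at most $\|b\|^2\operatorname{tr}G_\ell/(v-1)$.

The expectation of $\operatorname{tr}G_\ell$, restricted to the good events for all lower tables, is therefore at most $(8sm)^\ell$. By Markov's inequality, with probability $1-o(1)$ we have $\operatorname{tr}G_\ell\le vL(8sm)^\ell$ for every $\ell$. Finally, $\mathbb E[\|F_\ell\|^2\mid a]\le v\operatorname{tr}G_\ell$. ∎

### C.3 Proof of Theorem 2

As in [1], we first analyze the statistics formed with the true tables. The blocks $x_1,\dots,x_{s+1}$ are independent given the level-$\ell$ symbols. By (2), $\widehat q$ and $\widehat J$ are therefore unbiased. We show that (3) holds at all levels with probability $1-o(1)$.

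*Case (a).* Lemma 9 gives (2) and $\|F_\ell\|\le C$. Let $\kappa=(K_\ell^{-1})^{\otimes s}$ and $p^\otimes=\bigotimes_{i\le s}p_\ell(x_i)$, so that $\xi=\kappa p^\otimes$. By Jensen's inequality,

$$\mathbb E\xi_\nu^2\le\sum_\mu\kappa(\nu,\mu)^2\,\mathbb Ep^\otimes(\mu)\le C\max_\mu q(\mu)\le\frac{C\lambda}{vm}.$$

The middle step uses that $\mathbb Ep^\otimes=K_\ell^{\otimes s}q$ and that $K_\ell$ is stochastic.

We use Bernstein's inequality in Hilbert space [19]. It states that a sum of independent centered vectors, with norms at most $b$ and total second moment at most $V$, has norm above $t$ with probability at most $2\exp(-t^2/(2V+2bt/3))$. W.o.p., the left side of (3) is thus at most

$$C\Big(\frac\lambda{\sqrt{Pvm}}+\frac\lambda P\Big).$$

This is at most $\Delta/(2\lambda^2)$ when $P\ge Cvm^3\lambda^6$.

*Case (b).* Let $V=v^2L(8sm)^L$. By Lemma 10 and conditional independence, the total mean squared error of $\widehat q$ and $\widehat J$ at one level is at most $2V^{s+1}/P$. By Markov's inequality, (3) fails at some level with probability at most $CL\lambda^4V^{s+1}/(P\Delta^2)$. This is $o(1)$ for the stated $P$.

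*Induction.* Suppose the tables below level $\ell$ have been recovered. The algorithm's features then equal the true features up to a permutation of coordinates, which preserves (3). Lemma 8 recovers the next table. The same data can therefore be used at every level.

*Running time in case (a).* The inside algorithm computes $p_\ell$ in polynomial time. Simulating $v^{O(1)}$ blocks from the recovered tables estimates $K_\ell$ to operator-norm error $v^{-3s}$ w.o.p., and uses no data. This changes each statistic by $O(v^{-3s})=o(\Delta/\lambda^2)$, so (3) still holds. ∎

## D Proof of the lower bound

Throughout this appendix, $f>f_c$. We measure what the tokens reveal about a level-$\ell$ symbol by

$$\tau_{\ell,r}=\big(\mathbb E_{Q_\ell}\|p_\ell(x)-u\|^r\big)^{1/r}\le1.$$

### D.1 Loss of information about latents

**Lemma 11 (Posteriors spread out).** *There are $c_1>0$ and a level $k\le\log_s\log v$ such that $\tau_{k,1}\le v^{-c_1}$ with probability $1-o(1)$.*

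*Proof.* Let $D(a,x)$ count the derivations of a block $x$ from a level-$k$ symbol $a$. Write $I_k=1+s+\dots+s^{k-1}$ and $\mu_k=f^{I_k}$. Then $W_k(x\mid a)=D(a,x)/m^{I_k}$ and $vm^{I_k}=\mu_kv^{s^k}$. If $\mathbb E_0$ averages over a uniformly random block, it follows that

$$\mathbb E_0\|D(\cdot,x)\|_1=\mu_k,\qquad\tau_{k,1}\le\mathbb E_{Q_k}\|p_k\|=\mu_k^{-1}\mathbb E_0\|D(\cdot,x)\|.\tag{4}$$

Consider the recursion $Y_0=1$, $Y_{j+1}=\mathrm{Poi}(f\prod_iY_j^{(i)})$. Induction gives $\mathbb EY_j=\mu_j$ and $\mathbb EY_j^2\le e^{Cs^j}$. A size-biased Poisson variable is $1$ plus a Poisson variable of the original mean. Another induction therefore gives

$$\mathbb E[Y_k\,\varphi(Y_k)]=\mu_k\,\mathbb E\varphi(N_k)\quad\text{for all }\varphi\ge0.\tag{5}$$

We couple this recursion, run on a tree of depth $k$, with the parsing of a uniform block by independent random tables. Call a level *clean* if each node has as many parses as its $Y$-value, and all parses at that level have different top symbols. Let $S_j$ be the sum of the $Y$-values at level $j$. By Markov's inequality, some $S_j$ exceeds $v^{1/4}$ with probability at most $e^{Cs^k}v^{-1/4}$.

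Level $0$ fails to be clean with probability at most $s^{2k}/v$. Suppose level $j$ is clean and $S_j\le v^{1/4}$. The candidate tuples of the nodes at level $j+1$ then form disjoint boxes in $[v]^s$, of total size at most $v^{s/4}$. The parses of each node correspond to the rules of the fresh table $R_j$ that land in its box.

The numbers of rules in these boxes are multinomial. By Le Cam's inequality, they can be coupled with the required independent Poisson variables, with error at most $vm(v^{-3s/4})^2=fv^{-s/2}$. Given the counts, the rules that land in the boxes form a uniform subset of all $vm$ rules. If $S_{j+1}\le v^{1/4}$, two of them share a parent with probability at most $v^{-1/2}$.

Thus, except with probability $e^{Cs^k}v^{-1/4}$, the vector $D(\cdot,x)$ consists of zeros and exactly $Y_k$ ones. On this event, $\|D\|_1-\|D\|=Y_k-\sqrt{Y_k}$. Off it, the left side is still nonnegative. Averaging (4) over grammars, and using (5) and the Cauchy–Schwarz inequality, we obtain

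$$\mathbb E\tau_{k,1}\le\frac{\mathbb E\sqrt{Y_k}+\mathbb E[Y_k\mathbf 1_{\rm failure}]}{\mu_k}\le\mathbb EN_k^{-1/2}+e^{Cs^k}v^{-1/8}.$$

Take $k=\lfloor\log_s(c\log v)\rfloor$ with $c$ small. By Theorem 1, the right side is at most $v^{-2c_1}$ for some $c_1>0$. Markov's inequality completes the proof. ∎

**Lemma 12 (Decay with depth).** *With probability $1-o(1)$ over $R_0,\dots,R_{L-3}$,*

$$\tau_{L-2,s+2}^2\le(\lambda^C/m)^{L-\log_s\log v-C}.$$

*Proof.* We may assume that the exponent is positive. Work on the events of Lemma 11 and of Lemma 5(i), (ii) and (v).

Let $x_1,\dots,x_s$ be independent with law $Q_\ell$. Write $d_i=p_\ell(x_i)-u$ and $\delta_i=\|d_i\|\le1$. Let $\Sigma_j$ be the elementary symmetric polynomial of degree $j$ in the $\delta_i$. Define

$$z=\frac1fR_\ell\bigotimes_{i=1}^sp_\ell(x_i),\qquad\bar z=\sum_az_a.$$

Bayes' rule gives $Q_{\ell+1}=\bar z\,Q_\ell^{\otimes s}$ and $p_{\ell+1}=z/\bar z$. Put $\delta'=\|p_{\ell+1}-u\|$.

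We have $z-u=f^{-1}\bar R_\ell\bigotimes_i(u+d_i)$. Every parent has exactly $m$ rules, so $\bar R_\ell u^{\otimes s}=0$. Also, $z-\bar zu$ is the orthogonal projection of $z-u$ onto the zero-sum vectors. Expanding the product and using Lemma 5(v) with $\|u\|=v^{-1/2}$ gives

$$\bar z\delta'=\|z-\bar zu\|\le\|z-u\|\le C\Gamma\big(m^{-1/2}\Sigma_1+\Sigma_2\big).\tag{6}$$

*First moment.* Taking expectations in (6) yields

$$\tau_{\ell+1,1}\le C\Gamma\big(m^{-1/2}\tau_{\ell,1}+\tau_{\ell,1}^2\big).$$

Choose $c_0$ small relative to $c_1$. From the level of Lemma 11 onward, $\tau_{\ell,1}$ then shrinks by a factor $v^{-c}$ per level. Since $\tau_{\ell,s+2}^{s+2}\le\tau_{\ell,1}$, after a bounded number of further levels we have

$$\tau_{\ell,s+2}\le v^{-2}m^{-1/2}.\tag{7}$$

*Higher moment.* Expand $\bar z=f^{-1}\langle n_\ell,\bigotimes_i(u+d_i)\rangle$. The constant term is $1$. Each linear term has absolute value at most $2v^{-1/3}$, by Lemma 5(ii) and because $d_i$ sums to zero. Since $\|d_i\|_1\le\min(2,\sqrt v\,\delta_i)$, the other terms total at most $C\lambda v\Sigma_2$ in absolute value.

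If $\Sigma_2<v^{-2}$, it follows that $\bar z\ge1/2$, and (6) bounds $\delta'$. Otherwise, $\delta'\le1\le v^2\Sigma_2$. In both cases,

$$\delta'\le C\Gamma m^{-1/2}\Sigma_1+v^2\Sigma_2.$$

Lemma 5(i) gives $\bar z\le C\lambda$. By Minkowski's inequality and independence,

$$\tau_{\ell+1,s+2}\le C\lambda\big(\Gamma m^{-1/2}\tau_{\ell,s+2}+v^2\tau_{\ell,s+2}^2\big).$$

Under (7), the right side is at most $\lambda^Cm^{-1/2}\tau_{\ell,s+2}$. Hence (7) persists, and iteration proves the lemma. ∎

### D.2 Indistinguishable grammars

We write $d_H^2(\mathsf P,\mathsf P')=\sum(\sqrt{\mathsf P}-\sqrt{\mathsf P'})^2$ for the squared Hellinger distance. It is subadditive over independent samples, and $d_H$ bounds the total variation distance.

**Lemma 13 (Matching marginals).** *Let $1\le j\le s$. Suppose two laws on $[v]^{s^2}$ agree on every set of $j$ coordinates. After each coordinate is expanded independently through $W_\ell$, the resulting token laws satisfy $d_H^2\le v^C\tau_{\ell,s+2}^{2j+2}$.*

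*Proof.* Define $d_i$, $\delta_i$ and $\Sigma_j$ as above, now for $s^2$ independent blocks. With respect to $Q_\ell^{\otimes s^2}$, the two token laws have densities $w,w'$ of the form $\mathbb E_h\prod_i(1+v\,d_i(h_i))$. Terms involving at most $j$ coordinates cancel in the difference. Hence $|w-w'|\le v^C\Sigma_{j+1}$.

If every $\delta_i\le1/(2v)$, then $w\ge2^{-s^2}$, and $(\sqrt w-\sqrt{w'})^2\le C(w-w')^2$. Otherwise,

$$(\sqrt w-\sqrt{w'})^2\le|w-w'|\sum_i(2v\delta_i)^{j+1}.$$

Both bounds are at most $v^C$ times a sum of monomials in the independent variables $\delta_i$. Each monomial has total degree $2j+2$, and degree at most $s+2$ in each variable. Its expectation is therefore at most $\tau_{\ell,s+2}^{2j+2}$. ∎

### D.3 Proof of Theorem 3

Condition on every table except $R=R_{L-2}$, and assume the event of Lemma 12. The rules of $R$ remain independent and uniform. Let $\omega_i$ be the law of $h_i^{(L-1)}$, which is determined by the root table. We define two summaries of $R$:

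- $\mathcal M_{s-1}$ lists, for each parent $a$, all marginals of $R(a,\cdot)$ on $s-1$ coordinates.
- $\mathcal M_s$ additionally lists $\sum_a\omega_i(a)R(a,\nu)$ for every $i\le s$ and every tuple $\nu$.

For $j\in\{s-1,s\}$, the summary $\mathcal M_j$ determines the joint law of any $j$ of the $s^2$ symbols at level $L-2$. Indeed, such a set either meets every sibling tuple in at most $s-1$ positions, or is one complete tuple. The latter can happen only when $j=s$.

Take $j=s$ in part (a) and $j=s-1$ in part (b). Apply Lemmas 12 and 13, choosing the constant in $L_0$ large enough to absorb the factor $v^C$. For the stated $P$, any two tables with the same $\mathcal M_j$ then generate datasets at total variation distance $o(1)$.

For each value $\sigma$ of the summary, fix a representative table. Let $\widehat R^\sigma$ be the learner's output on data generated from that representative. It is independent of $R$. Replacing the actual output by $\widehat R^{\mathcal M_j(R)}$ changes the success probability by $o(1)$. It remains to take a union bound over $\sigma$.

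Each of the $sv$ marginals in $\mathcal M_{s-1}$ is a multiset of size $m$ on $v^{s-1}$ cells. So $\mathcal M_{s-1}$ has at most $2^{sv(m+v^{s-1})}\le e^{Cvm}$ values. There are $(v!)^2\le e^{vm}$ relabelings of parents and children.

*Part (b).* Fix an output and a relabeling. Each true rule lies in the corresponding output row with probability at most $m/v^s=f/v$, independently of the others. The probability that some $\sigma$ and some relabeling capture a fraction $\eta$ of the rules is therefore at most

$$e^{Cvm}\,2^{vm}\,(f/v)^{\eta vm}.$$

This is $o(1)$ for $\eta=C'/\log v$ with $C'$ large.

*Part (a).* Let $t=s^2+1$, and let $\mathcal H$ be the set of tuples with $n(\nu)=t$. Its size $h$ has mean $(1+o(1))v^se^{-f}f^t/t!$. By McDiarmid's inequality, $h\ge cv^s$ with probability $1-o(1)$.

Condition on $\mathcal H$, and on the indices $(a,j)$ and values of all rules that lie outside $\mathcal H$. The remaining $th$ rules are assigned uniformly to $\mathcal H$, with $t$ rules per tuple. There are $(th)!/(t!)^h$ such assignments. A given table arises from at most $m^{th}$ of them, since those assignments differ only by permuting rules within parents. Every table thus has conditional probability at most

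$$\frac{m^{th}(t!)^h}{(th)!}\le\Big(\frac{em}h\Big)^{th}\le\Big(\frac Cv\Big)^{th}.$$

For $\nu\notin\mathcal H$, the additional entries of $\mathcal M_s$ are fixed by the conditioning. For $\nu\in\mathcal H$, each is a multiple of $1/(vm)$ in $[0,t]$. Hence $\mathcal M_s$ has at most

$$e^{Cvm}(tvm+1)^{sh}\le e^{C'vm}\,v^{s^2h}$$

possible values. Summing over these values and over relabelings bounds the conditional probability of exact recovery by

$$e^{C''vm}\,v^{s^2h-th}=e^{C''vm}\,v^{-h}.$$

This tends to zero, because $vm=fv^s$ and $h\ge cv^s$. ∎
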